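\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ps}{\mathbb{P}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cnt}{\operatorname{cnt}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Discrepancy and the Price of Privacy in Fair Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
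\maketitle

\begin{abstract}
We ask how well a classifier can be trained to satisfy equalized odds when the protected attribute must remain differentially private and cannot be used at test time. We show that the answer is governed by the \emph{combinatorial discrepancy} of the hypothesis class. Suppose the class has VC dimension $d$, there are $k$ groups, and each group has at least $n$ examples of each label. Our first algorithm is $\epsilon$-differentially private, has no excess error, and violates fairness by $\Ot(\disc(\min\{kd,\lceil n\epsilon\rceil\})/(n\epsilon))$, where $\disc(s)$ is the discrepancy of the class on $s$ points. This improves the privacy, error and fairness guarantees in the main theorem of Jagielski et al. For every nontrivial class closed under complementation, we prove a lower bound of the same form with $k+d$ in place of $kd$. For halfspaces in a fixed dimension $p\ge2$, the optimal rate is therefore $\widetilde\Theta(\min\{k,n\epsilon\}^{1/2-1/(2p)}/(n\epsilon))$. Our second algorithm is $(\epsilon,\delta)$-differentially private and, for every fixed class and $k\le n\epsilon$, attains the rate of the first in polynomial time.
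\end{abstract}

\section{Introduction}

An institution may be required to show that its decisions treat demographic groups alike, while being barred from learning who belongs to which group. Jagielski et al.~\cite{jag} reconciled these demands by training a fair classifier with an algorithm that is differentially private in the protected attribute. Their main result (Theorem 4.4 of \cite{jag}) considers $m$ examples, $k$ groups and a class of VC dimension $d$, where every group--label pair holds at least a $q$ fraction of the data. For a parameter $B$ chosen by the user, their $(\epsilon,\delta)$-private algorithm has
\begin{equation}\label{eq:old}
\text{excess error } \Ot(B\xi)\quad\text{and}\quad\text{fairness violation } B^{-1}+\Ot(\xi),\qquad \xi=\frac1q\sqrt{\frac{kd}{m\epsilon}} .
\end{equation}
Balancing the two gives a rate of $(m\epsilon)^{-1/4}$. We study the best rate possible, both in the worst case and for each particular class.

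\medskip\noindent\textbf{The insufficiency of query release.}
One could privately estimate the error rates of every classifier on every group and then optimize. But this answers far more questions than the learner needs, and for halfspaces the error in the resulting counts must grow polynomially with the number of points \cite{mn}. One could instead solve a sequence of private learning problems, as in \cite{jag}. Composition then charges every individual in full at every step, even if the steps ask nearly the same question.

\medskip\noindent\textbf{Our approach: localization.}
Suppose that all randomized classifiers still under consideration agree to within $t$ on every individual. Once the group rates of one of them have been published, the rates of the others depend on the protected attributes only through a correction, whose sensitivity is smaller by a factor $t$. We can therefore afford to choose among many more candidates as $t$ shrinks. The cost of halving $t$ is $t$ times a metric entropy, and this product is controlled by discrepancy.

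\subsection{Our Results}

Let $n=qm$. We work in the model of \eqref{eq:old}: only the protected attribute is private, classifiers do not see it, and error and fairness are measured in sample. Our main result, Theorem~\ref{thm:main}, gives three guarantees at once.
\begin{itemize}
\item \textbf{Differential privacy:} the algorithm is $\epsilon$-private, with $\delta=0$.
\item \textbf{Fairness:} the violation is $\Ot(\disc(\min\{kd,\lceil n\epsilon\rceil\})/(n\epsilon))$. For every class this is at most $\Ot(d\sqrt k/(n\epsilon))=\Ot(\xi^2q/\sqrt k)$. For a fixed class the exponent of $k$ is strictly below $1/2$, and for decision trees in fixed dimension it is zero.
\item \textbf{Accuracy:} the error is at most that of the optimal fair classifier. No parameter like $B$ is needed.
\end{itemize}

Theorem~\ref{thm:lower} is a lower bound for each class closed under complementation. It matches up to logarithms if $k$ or $d$ is bounded, or if $k+d\ge n\epsilon$. For an individual class with $k$ and $d$ both large, a gap of at most $\min\{k,d\}$ remains, and we do not close it. Theorem~\ref{thm:worst} shows that in this regime the upper bound is tight for some classes.

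The first algorithm takes time $m^{O(kd)}$ and is not oracle-efficient. Theorem~\ref{thm:fast} gives a second algorithm that runs in time $m^{O(d)}$, as does the algorithm of \cite{jag} when its oracle is implemented by the exponential mechanism. Table~\ref{tab} summarizes the bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|c|c|c|c|}
\hline
Result & Privacy & Time & Excess error & Fairness violation\\\hline
Jagielski et al.~\cite{jag} & $(\epsilon,\delta)$ & $m^{O(d)}$ & $B\sqrt{kd/(qn\epsilon)}$ & $B^{-1}+\sqrt{kd/(qn\epsilon)}$\\\hline
Theorem~\ref{thm:main} & $\epsilon$ & $m^{O(kd)}$ & $0$ & $\disc(\min\{kd,n\epsilon\})/(n\epsilon)$\\\hline
Theorem~\ref{thm:fast} & $(\epsilon,\delta)$ & $m^{O(d)}$ & $1/m$ & $d\min\{\sqrt k,\sqrt d\,\disc(k)\}/(n\epsilon)$\\\hline
Lower bound, Theorem~\ref{thm:lower} & $(\epsilon,\delta)$ & any & \multicolumn{2}{c|}{one of the two is at least $\disc(\min\{k+d,n\epsilon\})/(n\epsilon)$}\\\hline
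\end{tabular}}
\caption{Summary of results, omitting constants and logarithmic factors.}\label{tab}
\end{table}

\subsection{Related Work}

Equalized odds is due to \cite{hps}. The game between a Learner and an Auditor, used in \cite{jag} and in Section~\ref{sec:fast}, is due to \cite{abdlw}. The closest later work is that of Alabi \cite{alabi}. For an abstract problem with $K$ group statistics and accuracy $\alpha$, he obtains sample complexity $\Ot(Kd/(\epsilon\alpha^2))$, with lower bounds $\Omega(K/(\epsilon\alpha))$ for pure and $\Omega(\sqrt K/(\epsilon\alpha))$ for approximate privacy. Other work treats the compatibility of privacy with exact and approximate fairness \cite{cgkm}, local privacy \cite{mos}, stationary points of smooth objectives \cite{lgr,yag}, and plug-in rules under smoothness assumptions \cite{xy}.

Private multiplicative weights \cite{hr} estimates all rates on a group to within $\Ot(\sqrt{d/(n\epsilon)})$, and this accuracy is now available under pure privacy \cite{fit,zou}. We regard that branch of our worst-case bound as known. Discrepancy was connected to query release in \cite{mn,ntz}, where the relevant number of points is the size of the universe or of the database. What is new here is that for fair learning only about $kd$ points matter, however large the sample is.

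We borrow several techniques. Localization appears in private convex optimization \cite{fkt}, and sparse optimal mixtures in \cite{cjs}. Section~\ref{sec:fast} combines correlated Gaussian noise \cite{ntz}, individual privacy accounting \cite{fz,kms}, dyadic noise \cite{dnpr}, the logarithmic method \cite{bs}, and a determinant argument from \cite{mnt}. The lower bounds are reconstruction attacks \cite{dn}; the second uses Hadamard matrices, as does \cite{dy}.

\section{Model and Preliminaries}

The data consist of $m$ triples $(X_i,A_i,Y_i)\in\mathcal X\times\{0,\dots,k-1\}\times\{0,1\}$, with $k\ge2$. The class $\Hs\subseteq\{0,1\}^{\mathcal X}$ has VC dimension $d\ge1$. We identify a randomized classifier $Q\in\Delta(\Hs)$ with the function $Q(x)=\Ps_{h\sim Q}[h(x)=1]$.

\subsection{Notations}
\begin{itemize}
\item $\Hs(S)$ contains one fixed classifier for each labeling of $S=(X_1,\dots,X_m)$ induced by $\Hs$. By Sauer's lemma, $|\Hs(S)|\le(m+1)^d$. Running times assume that this list is given, and count real arithmetic and sampling at unit cost.
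\item A \emph{cell} is a pair $(a,y)$. For $f:\mathcal X\to\R$, the table $\cnt(f)$ has entries $\cnt_{ay}(f)=\sum_{i:A_i=a,Y_i=y}f(X_i)$. The cell sizes are $n_{ay}=\cnt_{ay}(1)$.
\item As in \cite{jag}, the algorithms are given $n\ge1$ with $n\le\min_{a,y}n_{ay}$, so $m\ge2kn$. Privacy holds on all data sets, whether or not this lower bound is valid.
\item $\err(Q)$ is the training error. The distance between $Q$ and $Q'$ is $\max_i|Q(X_i)-Q'(X_i)|$.
\item We take $\epsilon\in(0,1]$ and $\beta,\delta\le1/2$. The letters $C$ and $c$ denote large and small absolute constants, and $\Ot$ hides powers of $\ln m$, $\ln(1/\beta)$ and, when $\delta>0$, $\ln(1/\delta)$.
\end{itemize}

\subsection{Fairness}
\begin{definition}[$\gamma$-Equalized Odds \cite{hps,jag}]
For $\gamma\in[0,1]$, a classifier $Q$ is \emph{$\gamma$-fair} if
\[
\gap(Q):=\max_{a,y}\left|\frac{\cnt_{ay}(Q)}{n_{ay}}-\frac{\cnt_{0y}(Q)}{n_{0y}}\right|\le\gamma .
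\]
\end{definition}
Let $\OPT$ be the least error of a $\gamma$-fair $Q\in\Delta(\Hs)$. Utility statements assume that such a $Q$ exists.

\subsection{Differential Privacy}
Two data sets are \emph{neighbors} if they differ only in one $A_i$. An algorithm $\mathcal M$ is \emph{$(\epsilon,\delta)$-DP} if $\Ps[\mathcal M(D)\in O]\le e^\epsilon\Ps[\mathcal M(D')\in O]+\delta$ for all neighbors and all events $O$. It is \emph{$\epsilon$-DP} if $\delta=0$. Privacy parameters add under adaptive composition. For data sets that differ in $r$ attributes, the inequality holds with parameters $(r\epsilon,re^{r\epsilon}\delta)$.

\begin{theorem}[Standard Mechanisms; see \cite{dr}]\label{thm:tools}
The following are $\epsilon$-DP. The accuracy statements hold with probability at least $1-\beta$.
\begin{enumerate}
\item The Laplace mechanism adds $\Lap(\Delta/\epsilon)$ to each entry of a vector of $\ell_1$-sensitivity $\Delta$.
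\item Given $N$ losses of sensitivity $\Delta$, the exponential mechanism selects one within $(2\Delta/\epsilon)\ln(N/\beta)$ of the smallest.
\item Given a threshold $\theta$ and a sequence of $N$ queries of sensitivity $\Delta$, the sparse vector technique stops only at a query of value at most $\theta+\mu$, and no later than the first query of value below $\theta-\mu$. Its margin is $\mu=(8\Delta/\epsilon)\ln(2N/\beta)$.
\end{enumerate}
\end{theorem}

\subsection{Discrepancy}
For an integer $s\ge1$, define
\[
\disc(s)=\max_{P\subseteq\mathcal X,\ |P|\le s}\ \min_{\chi\in\{\pm1\}^P}\ \max_{h\in\Hs}\Big|\sum_{x\in P}\chi(x)h(x)\Big| .
\]
A set $P$ is \emph{$t$-shattered} by $\Delta(\Hs)$ if there is $r:P\to\R$ such that, for each $\chi\in\{\pm1\}^P$, some $Q_\chi\in\Delta(\Hs)$ satisfies $\chi(x)(Q_\chi(x)-r(x))\ge t$ on $P$. Our proofs work with
\[
\Phi(s)=\sup\{t|P| : |P|\le s,\ P\text{ is $t$-shattered by }\Delta(\Hs)\}.
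\]
Clearly $1/2\le\Phi(s)\le s/2$. Subsets of $t$-shattered sets are $t$-shattered, so $\Phi(s)/s$ is nonincreasing. Appendix~\ref{app:prelim} derives the next lemma from known results.

\begin{lemma}[Shattering vs.\ Discrepancy]\label{lem:disc}
$\Phi(s)\le\disc(s)\le C\ln^3(2s)\,\Phi(s)$.
\end{lemma}

\section{Differentially Private Fair Learning: Localization}\label{sec:local}

Let $\Qs$ be the set of mixtures of at most $2k$ members of $\Hs(S)$ whose weights are multiples of $m^{-2}$. This set does not depend on the protected attributes, and $\ln|\Qs|=O(kd\ln m)$. Put
\[
s=\min\{kd,\lceil n\epsilon\rceil\},\qquad \rho=\frac{\Phi(s)}{n\epsilon}.
\]
Any upper bound on $\rho$ may be used in its place, both in the algorithm and in the theorem. The algorithm first fixes an error level. It then repeatedly halves the diameter of a set of candidates that meet this level.

\begin{algo}[\textbf{DP-localization}]\label{alg:local}
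Let $J\ge0$ be the least integer with $2^{-J}\le32\rho$. Set $\epsilon'=\epsilon/(2J+2)$ and $\zeta=C\ln(m/\beta)/\epsilon'$.
\begin{enumerate}
\item Release $\tilde n_{ay}=\max\{n,\,n_{ay}+\Lap(2/\epsilon')\}$ for each cell. For a table $x$, define
$\Psi(x)=\max_{a,y}|x_{ay}/\tilde n_{ay}-x_{0y}/\tilde n_{0y}|$.
\item List the values $\tau$ taken by $\err$ on $\Qs$ in increasing order. Run the sparse vector technique with parameter $\epsilon'$, sensitivity $2/n$ and threshold $\gamma+4\zeta/n$ on the queries
\[\min\{\Psi(\cnt(Q)):Q\in\Qs,\ \err(Q)\le\tau\}.\]
Let $\tau$ be the value where it stops (the last value if it does not), and set $\Qs_0=\{Q\in\Qs:\err(Q)\le\tau\}$.
\item For $j=0,\dots,J-1$, with $t_j=2^{-j}$:
\begin{enumerate}
\item Pick $P_j\in\Qs_j$. Release the table $x_j$ obtained by adding $\Lap(2/\epsilon')$ to each entry of $\cnt(P_j)$.
\item Choose a maximal subset of $\Qs_j$ with pairwise distances above $t_j/4$. Assign each member of $\Qs_j$ to a nearest element of this subset, and call the resulting partition $\Pi_j$.
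\item Select $\Qs_{j+1}\in\Pi_j$ by the exponential mechanism with parameter $\epsilon'$ and sensitivity $2t_j/n$. The loss of a part is the minimum of $\Psi(x_j+\cnt(Q-P_j))$ over its members $Q$.
\end{enumerate}
\item Output any $\widetilde Q\in\Qs_J$.
\end{enumerate}
All arbitrary choices follow a fixed ordering of $\Qs$.
\end{algo}

The analysis rests on two lemmas. The proofs for this section are in Appendix~\ref{app:local}.

\begin{lemma}[A Sparse Benchmark]\label{lem:sparse}
Some $Q^\circ\in\Qs$ has $\err(Q^\circ)\le\OPT$ and $\gap(Q^\circ)\le\gamma+2/m$.
\end{lemma}

\begin{lemma}[Cost of One Scale]\label{lem:scale}
For every $j<J$, we have $t_j\ln|\Pi_j|=O(\Phi(s)\ln^2m)$.
\end{lemma}

\begin{theorem}[Error-Privacy, Fairness-Privacy Tradeoffs]\label{thm:main}
Algorithm~\ref{alg:local} is $\epsilon$-DP. With probability at least $1-\beta$,
\[
\err(\widetilde Q)\le\OPT\qquad\text{and}\qquad\gap(\widetilde Q)\le\gamma+O\big(\rho\ln^4(m/\beta)\big),
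\]
where $\rho\le\disc(\min\{kd,\lceil n\epsilon\rceil\})/(n\epsilon)$.
\end{theorem}

\subsection{An Application: Rates for Common Classes}

A random coloring and Sauer's lemma give $\disc(s)=O(\sqrt{ds\ln(s+1)})$. Now fix $p\ge2$. If $\Hs$ induces $O(s^p)$ labelings on every set of $s$ points, then $\disc(s)=O(s^{1/2-1/(2p)})$ \cite{mat}, and halfspaces in $\R^p$ attain this order \cite{alex}. Axis-parallel boxes in $\R^p$ have discrepancy $O(\ln^{p-1/2}(2s))$ \cite{nik}, and the positive region of a decision tree with $r$ leaves is a disjoint union of at most $r$ boxes. Substituting these bounds gives the following.

\begin{corollary}\label{cor}
Let $n\epsilon\ge1$. With no excess error, Algorithm~\ref{alg:local} has fairness violation
\begin{enumerate}
\item $\Ot\big(\min\{d\sqrt k/(n\epsilon),\sqrt{d/(n\epsilon)}\}\big)$ for every class;
\item $\Ot\big(\min\{k,n\epsilon\}^{1/2-1/(2p)}/(n\epsilon)\big)$ for halfspaces in $\R^p$ and for every class of VC dimension $p$;
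\item $\Ot(r/(n\epsilon))$ for axis-parallel decision trees with $r$ leaves in $\R^p$, for any number of groups.
\end{enumerate}
In the last two bounds the hidden factors depend on $p$.
\end{corollary}

\section{Differentially Private Fair Learning: Polynomial Time}\label{sec:fast}

Our second algorithm returns to the game of \cite{abdlw,jag}. The Auditor uses a cutting-plane method, so only $T=O(k\ln m)$ rounds are played. Composition over these rounds would cost a factor $\sqrt k$. To do better, we split every classifier into a structured part and a small residual. The structured part is hidden by Gaussian noise that is reused across rounds, and individuals are charged only for their residuals.

\begin{definition}[Decomposition]
Let $\Gamma\ge1$. A \emph{$\Gamma$-decomposition} of $G\subseteq[m]$ consists of vectors $u^G_h,v^G_i\in\R^m$, for $h\in\Hs(S)$ and $i\in G$, with $\|u^G_h\|_2\le\Gamma$ and $\|v^G_i\|_2\le1$, such that the residuals $e_G(h,i)=h(X_i)-\langle u^G_h,v^G_i\rangle$ satisfy
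\[\sum_{i\in G}e_G(h,i)^2\le\Gamma^2|G|/k\qquad\text{for every }h.\]
\end{definition}

\begin{lemma}[Decompositions Exist]\label{lem:dec}
The zero vectors form a $\sqrt k$-decomposition of every $G$. For $\Gamma=C\sqrt d\,\disc(k)\ln^{3/2}m$, a $\Gamma$-decomposition of any $G$ can be computed in time polynomial in $m$ and $|\Hs(S)|$.
\end{lemma}

Residuals are small only on average, so heavily charged individuals must be given new decompositions. A \emph{dyadic interval} is a set $\{b2^j,\dots,(b+1)2^j-1\}$ with integers $b,j\ge0$, $2^j\le T$ and $b2^j\le T$. All individuals enter level $0$ at time $0$. A \emph{batch} is labeled by a level and a dyadic interval, and consists of everyone who entered that level during that interval. Its $\Gamma$-decomposition is computed, by a fixed rule, when the interval ends.

In round $t\ge1$, the binary expansion of $t$ splits $\{0,\dots,t-1\}$ into dyadic intervals, and the batches with these intervals are \emph{active}. Let $G_t(i)$ be the active batch at $i$'s current level that contains $i$. When the Learner plays $h_t$, individual $i$ is charged $e_{G_t(i)}(h_t,i)^2$. If her charges at her current level now total at least $2T\Gamma^2/k$, she enters the next level at time $t$. This bookkeeping uses only $S$ and the Learner's plays.

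\begin{lemma}[Bounded Charges]\label{lem:charge}
Let $\Lambda=1+\lceil\log_2\max\{m,T\}\rceil$. For every sequence $h_1,\dots,h_T$, there are at most $\Lambda$ occupied levels, and at most $\Lambda^2$ nonempty active batches in each round. Each individual $i$ is charged $O(\Gamma^2\ln^2m)$ in total, and the rounds split into at most $2\Lambda^3$ dyadic intervals on each of which $G_t(i)$ is constant.
\end{lemma}

The Auditor relies on the following form of Vaidya's method.

\begin{theorem}[Cutting Planes \cite{vaidya}]\label{thm:vaidya}
Given a dimension $N$ and $0<\upsilon<R$, a deterministic polynomial-time procedure makes $O(N\ln(2NR/\upsilon))$ adaptive queries $\lambda_t\in\R^N$, each answered by an arbitrary vector $b_t$, after which
$\{\lambda\in[0,R]^N: b_t^\top(\lambda-\lambda_t)>0\text{ for all }t\}$
contains no open cube of side $\upsilon$.
\end{theorem}

We apply it with $N=4(k-1)$, $R=m$ and $\upsilon=1/(28km)$, and let $T=O(k\ln m)$ bound the number of queries. A query with a nonpositive coordinate is answered by the corresponding unit vector, without playing a round. If the procedure finishes early, the remaining rounds use $\lambda_t=\mathbf 1$.

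\begin{algo}[\textbf{DP-masked-learner}]\label{alg:fast}
Let $\Gamma$ be the smaller of the two values in Lemma~\ref{lem:dec}. Set $\ell=\ln(m/(\beta\delta))$, $\sigma=C\ell^4/\epsilon$ and $\alpha=C\ell^4d\sigma\Gamma/n$. If $\alpha>1$, output a minimizer of $\err$. Otherwise:
\begin{enumerate}
\item Release $\tilde n_{ay}=\max\{n,\,n_{ay}+\Lap(4/\epsilon)\}$. For a table $x$, let $r(x)\in\R^{4(k-1)}$ have entries $\pm(x_{ay}/\tilde n_{ay}-x_{0y}/\tilde n_{0y})-\gamma$, for $a\ne0$ and $y\in\{0,1\}$.
\item For each cell, batch label $G$ and dyadic interval $I$, draw a secret vector $g_{ay,G,I}\in\R^m$ with independent $\mathcal N(0,\sigma^2)$ entries.
\item For $t=1,\dots,T$, let $\lambda_t$ be the Auditor's query, and define the masked tables
\[
x^t_{ay}(h)=\cnt_{ay}(h)+\sum_{G\text{ active, nonempty}}\ \sum_{I\ni t}\langle u^G_h,g_{ay,G,I}\rangle .
\]
\begin{enumerate}
\item Draw $h_t\in\Hs(S)$ with probability proportional to
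$\exp\big(-\frac{n}{\sigma\Gamma\|\lambda_t\|_1}\,[\err(h)+\lambda_t^\top r(x^t(h))]\big)$.
\item Release $\tilde x^t$, obtained by adding $\mathcal N(0,\sigma^2\Gamma^2)$ to each entry of $x^t(h_t)$.
\item Answer the Auditor with $b_t=r(\tilde x^t)-4\alpha\mathbf 1$, and update the charges and levels.
\end{enumerate}
\item Output $\widetilde Q=\sum_tw_th_t$, where the probability vector $w$ minimizes
$\sum_tw_t\err(h_t)+m\|(\sum_tw_tb_t)_+\|_1$.
\end{enumerate}
\end{algo}

\begin{theorem}[Tradeoffs in Polynomial Time]\label{thm:fast}
For $\delta>0$, Algorithm~\ref{alg:fast} is $(\epsilon,\delta)$-DP and runs in time polynomial in $m$ and $|\Hs(S)|$. With probability at least $1-\beta$,
\[
\err(\widetilde Q)\le\OPT+\frac1m\qquad\text{and}\qquad
\gap(\widetilde Q)\le\gamma+\Ot\left(\frac{d\min\{\sqrt k,\ \sqrt d\,\disc(k)\}}{n\epsilon}\right).
\]
\end{theorem}

The proofs are in Appendix~\ref{app:fast} and apply to either value of $\Gamma$. With $\Gamma=\sqrt k$ the masks vanish, and step 3(a) is a call to the private cost-sensitive oracle of \cite{jag}. This special case is oracle-efficient in their sense and has violation $\Ot(d\sqrt k/(n\epsilon))$. The discrepancy bound needs the list $\Hs(S)$.

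\section{Lower Bounds}

In this section $n$ is a multiple of $8$, and $m\ge2kn$ is a multiple of $2n$. The hard data sets have $m$ examples, $k$ groups and smallest cell size $n$, and they admit a $\gamma$-fair classifier in $\Delta(\Hs)$. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[A Lower Bound for Each Class]\label{thm:lower}
Let $\Hs$ be closed under $h\mapsto1-h$, let $\delta\le c\epsilon$, and let $s'=\min\{k+d,\lceil n\epsilon\rceil\}$. Suppose $\Phi(s')\ge C$, and put $\alpha=c\,\Phi(s')/(n\epsilon)$. There is a $\gamma$ such that, for every $(\epsilon,\delta)$-DP algorithm that outputs a function $Q:\mathcal X\to[0,1]$, some data set has
\[\Ps\big[\err(Q)\le\OPT+\alpha\ \text{ and }\ \gap(Q)\le\gamma+\alpha\big]\le1/10 .\]
\end{theorem}

The output need not lie in $\Delta(\Hs)$. Some nontriviality condition is necessary, since a class of constant classifiers is always fair. Because $\Phi(s)/s$ is nonincreasing, the quantity $\Phi(s)$ of Theorem~\ref{thm:main} is at most $\min\{k,d\}\,\Phi(s')$. By Lemma~\ref{lem:disc}, the rate for halfspaces in Corollary~\ref{cor} is optimal up to logarithms once $k$ and $n\epsilon$ exceed a constant depending on $p$. The rate for trees is optimal up to logarithms when $2C\le r\le n\epsilon$, since their VC dimension is at least $r$.

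\subsection{A Separation: $kd$ vs.\ $k+d$ Points}

For learners that output a member of $\Delta(\Hs)$, the term $kd$ in Theorem~\ref{thm:main} cannot be replaced by $k+d$. Indeed, the first bound of Corollary~\ref{cor} is tight up to logarithms.

\begin{theorem}\label{thm:worst}
Let $\delta\le\epsilon\le c$ and $C\ln k\le d\le n\epsilon$, and take $\gamma=0$. There is a class $\Hs$ of VC dimension at most $d$ such that every $(\epsilon,\delta)$-DP algorithm with output $Q\in\Delta(\Hs)$ has, on some data set and with probability at least $9/10$,
\[\gap(Q)=\Omega\big(\min\{d\sqrt k/(n\epsilon),\sqrt{d/(n\epsilon)}\}\big).\]
\end{theorem}

\appendix

\section{Appendix for Model and Preliminaries: Discrepancy}\label{app:prelim}

We use three published results.
\begin{enumerate}
\item[(F1)] \cite{abch} Let $0<u\le1$. Suppose a class of $[0,1]$-valued functions on at most $j$ points $(u/4)$-shatters no set of more than $f$ points. Then it is covered by at most $\exp(Cf\ln^2(2j/u))$ balls of $\ell_\infty$-radius $u$.
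\item[(F2)] \cite{dntt} The volume lower bound on hereditary discrepancy is tight up to a logarithm. In particular, for any seminorm on $\R^s$,
\[
\min_{\chi\in\{\pm1\}^s}\|\chi\|\le C\ln(2s)\max_{\emptyset\ne P\subseteq[s]}\vol\big(\{x\in\R^P:\|x\|\le1\}\big)^{-1/|P|}.
\]
\item[(F3)] \cite{bm} A symmetric convex body $K\subset\R^j$ and its polar satisfy $(\vol K\cdot\vol K^\circ)^{1/j}\ge c/j$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
If $P$ is $t$-shattered, then $\langle\chi,Q_\chi-Q_{-\chi}\rangle\ge2t|P|$ for every coloring $\chi$. So some $h\in\Hs$ has $|\langle\chi,h\rangle|\ge t|P|$. This proves the first inequality.

For the second, apply (F2) to the seminorm $\max_h|\langle x,h\rangle|$ on a set attaining $\disc(s)$, and then apply (F3). We obtain a set $P$ of size $j\le s$ such that $K^\circ=\mathrm{conv}\{\pm h|_P:h\in\Hs\}$ satisfies
\[w:=(\vol K^\circ)^{1/j}\ge\frac{c\,\disc(s)}{j\ln(2s)} .\]
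Note that $w\le2$, and that $1/w=O(s\ln(2s))$ because $\disc(s)\ge1$.

Put $u=w/8$, and suppose $N$ balls of radius $u$ cover $\Delta(\Hs)|_P$. Every point of $K^\circ$ has the form $\theta Q-(1-\theta)Q'$ with $\theta\in[0,1]$. Rounding $\theta$ to within $u/2$ shows that $2N^2/u$ balls of radius $2u$ cover $K^\circ$. Each has volume $(w/2)^j$, so $2N^2/u\ge2^j$. By (F1), $j=O((f+1)\ln^2(2s))$, where $f$ is the largest size of a $(w/32)$-shattered subset of $P$. Since $(f+1)w\le32\Phi(s)+2\le36\Phi(s)$, we get $jw=O(\Phi(s)\ln^2(2s))$, as required.
\end{proof}

\section{Appendix for DP Fair Learning: Localization}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Minimize the error over $\Delta(\Hs(S))$ while fixing the $2(k-1)$ signed rate differences at their values under an optimal fair classifier. With normalization, this linear program has $2k-1$ equality constraints, so it has an optimal solution with at most $2k-1$ positive weights. Round these weights down to multiples of $m^{-2}$, and give the leftover mass to the classifier of least error in the support. The error does not increase. Predictions move by at most $2k/m^2\le1/m$, so the gap grows by at most $2/m$.
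\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Since $j<J$, we have $t_j>32\rho\ge16/m$. Let $f$ be the largest size of a $(t_j/32)$-shattered set of sample points.

Suppose $f\le s$, so that $t_jf\le32\Phi(s)$. A ball of radius $t_j/8$ contains at most one of the centers defining $\Pi_j$. By (F1), $\ln|\Pi_j|=O(f\ln^2m)$, and the claim follows.

Suppose $f>s$. Then $st_j/32\le\Phi(s)\le\rho n\epsilon<t_jn\epsilon/32$. Hence $s<n\epsilon$, which forces $s=kd$. Therefore $t_j\ln|\Pi_j|\le t_j\ln|\Qs|=O(t_js\ln m)=O(\Phi(s)\ln m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By construction $\Qs_j$ has diameter at most $2^{-j}$. Because $\tilde n_{ay}\ge n$, the function $\Psi$ is $(2/n)$-Lipschitz in $\ell_\infty$.

\emph{Privacy.} Fix all earlier releases and change one attribute. The tables $\cnt(1)$ and $\cnt(P_j)$ move by at most $2$ in $\ell_1$. Errors do not change, so the queries of step 2 move by at most $2/n$. For $Q\in\Qs_j$, each entry of $\cnt(Q-P_j)$ moves by at most $t_j$, so the losses of step 3(c) move by at most $2t_j/n$. The algorithm thus composes $2J+2$ mechanisms, each $\epsilon'$-DP.

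\emph{Utility.} We have $J=O(\ln m)$, and step 2 has at most $m^3+1$ queries. By Theorem~\ref{thm:tools} and a union bound, with probability at least $1-\beta$ all of the following hold:
\begin{itemize}
\item every Laplace variable in steps 1 and 3(a) has magnitude at most $\zeta$;
\item the sparse vector technique is accurate with margin $\zeta/n$;
\item selection $j$ is within $\zeta/n+4t_j\ln|\Pi_j|/(n\epsilon')$ of the smallest loss.
\end{itemize}
Since $n_{ay}\ge n$, we have $|\tilde n_{ay}-n_{ay}|\le\zeta$. Since also $0\le\cnt_{ay}(Q)\le n_{ay}$,
\begin{equation}\label{eq:denom}
\left|\frac{\cnt_{ay}(Q)}{\tilde n_{ay}}-\frac{\cnt_{ay}(Q)}{n_{ay}}\right|\le\frac{|\tilde n_{ay}-n_{ay}|}{n}.
\end{equation}
So $|\Psi(\cnt(Q))-\gap(Q)|\le2\zeta/n$ for every $Q$. By Lemma~\ref{lem:sparse}, $\Psi(\cnt(Q^\circ))<\gamma+3\zeta/n$. Step 2 therefore stops at some $\tau\le\err(Q^\circ)\le\OPT$. As $\widetilde Q\in\Qs_0$, the error bound follows.

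Let $\psi_j=\min_{Q\in\Qs_j}\Psi(\cnt(Q))$. Step 2 gives $\psi_0\le\gamma+5\zeta/n$. The table $x_j+\cnt(Q-P_j)$ equals $\cnt(Q)$ plus the noise of step 3(a), so their values of $\Psi$ differ by at most $2\zeta/n$. Hence
\[
\psi_{j+1}\le\psi_j+\frac{5\zeta}{n}+\frac{4t_j\ln|\Pi_j|}{n\epsilon'}\le\psi_j+O\big(\rho\ln^3(m/\beta)\big),
\]
by Lemma~\ref{lem:scale} and $\Phi(s)\ge1/2$. Finally, some member of $\Qs_J$ has gap at most $\psi_J+2\zeta/n$, and $\widetilde Q$ is within $2^{-J}\le32\rho$ of it. Thus $\gap(\widetilde Q)\le\psi_J+2\zeta/n+64\rho\le\gamma+O(\rho\ln^4(m/\beta))$. The bound on $\rho$ is Lemma~\ref{lem:disc}.
\end{proof}

\section{Appendix for DP Fair Learning: Polynomial Time}\label{app:fast}

\subsection{Missing Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
The first claim is immediate. For the second, fix a distribution $\mu$ of full support on $\Hs(S)$. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of the matrix $Z_{hi}=\sqrt{\mu_h/|G|}\,h(X_i)$, $i\in G$. We may assume $Z\ne0$.

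A $j\times j$ matrix has hereditary discrepancy at least $\frac12|\det|^{1/j}$ \cite{lsv}. So every $j\times j$ minor of $(h(X_i))$ has magnitude at most $(2\disc(j))^j$. The $j$th elementary symmetric polynomial of a probability vector is at most $1/j!$. By the Cauchy--Binet formula,
\[
\varsigma_j^{2j}\le\sum_{|I|=|I'|=j}\det(Z_{I,I'})^2\le\frac{(2\disc(j))^{2j}}{(j!)^2},\qquad\text{so}\qquad \varsigma_j\le\frac{2e\disc(j)}{j}.
\]
For $k<j\le m$, split $j$ points into $\lceil j/k\rceil$ blocks of size at most $k$, color each block optimally, and flip each block's coloring at random. Hoeffding's inequality and Sauer's lemma give $\disc(j)^2=O((j/k)\,d\ln m\,\disc(k)^2)$. Writing $K=d\ln^2m\,\disc(k)^2$, we conclude that
\[
\Sigma:=\sum_{j\le k}\varsigma_j=O(\sqrt K)\qquad\text{and}\qquad\sum_{j>k}\varsigma_j^2=O(K/k).
\]

Let $f_j,f'_j$ be the left and right singular vectors. Set $u_h=\sqrt{\Sigma/\mu_h}\,(\sqrt{\varsigma_j}f_j(h))_{j\le k}$ and $v_i=\sqrt{|G|/\Sigma}\,(\sqrt{\varsigma_j}f'_j(i))_{j\le k}$. Then
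\begin{equation}\label{eq:sdp}
\frac1{|G|}\sum_{i\in G}\|v_i\|_2^2\le1,\qquad
\E_{h\sim\mu}\Big[\|u_h\|_2^2+\frac k{|G|}\sum_{i\in G}\big(h(X_i)-\langle u_h,v_i\rangle\big)^2\Big]=O(K).
\end{equation}
The bracket is nonnegative, so averaging with the uniform distribution extends \eqref{eq:sdp} to every $\mu$. It is also convex in the Gram matrix of the vectors. By the minimax theorem, one Gram matrix satisfies the first constraint and makes the bracket $O(K)$ for all $h$ at once. A semidefinite program finds such a matrix, up to a constant factor.

At least half of the indices have $\|v_i\|_2^2\le2$. Keep their vectors and repeat on the remaining indices, using orthogonal subspaces for the $O(\ln m)$ stages and summing the vectors $u_h$. Then $\|u_h\|_2^2=O(K\ln m)$, and the squared residuals of each $h$ sum to $O(K|G|/k)$. Divide each $v_i$ by $\sqrt2$, multiply each $u_h$ by $\sqrt2$, and project onto the span of the $v_i$, which has dimension at most $m$.
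\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
Let $m_j$ be the number of individuals who ever enter level $j$. The active batches of that level are disjoint, so the charges at level $j$ total at most $\Gamma^2m_j/k$ in each round. Leaving the level takes charge $2T\Gamma^2/k$, so $m_{j+1}\le m_j/2$. Hence at most $\Lambda$ levels are occupied, each with at most $\Lambda$ active batches.

A residual has magnitude at most $2\Gamma$. So each individual is charged at most $\Lambda(2T\Gamma^2/k+4\Gamma^2)=O(\Gamma^2\ln^2m)$. While she stays at one level, the dyadic interval of her batch can only grow. Thus $G_t(i)$ is constant on each of at most $\Lambda^2$ intervals of rounds, and each of these splits into at most $2\Lambda$ dyadic intervals.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}

The case $\alpha>1$ is trivial, and the running time follows from Lemma~\ref{lem:dec} and Theorem~\ref{thm:vaidya}. There are $m^{O(1)}$ vectors $g_{ay,G,I}$. Each is first used after the decomposition of $G$ has been fixed, and so is independent of that decomposition.

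\medskip\noindent\textbf{Privacy.}
Step 1 is $\epsilon/2$-DP. Fix its output. We show that the transcript $\omega=(h_t,\tilde x^t)_{t\le T}$ is $(\epsilon/2,\delta)$-DP. The queries, batches, decompositions and final output are all functions of $\omega$.

Let $D'$ arise from $D$ by moving individual $i$ from cell $(a,y)$ to cell $(a',y)$. Let $p$ and $p'$ be the joint densities of $(\omega,g)$ under $D$ and $D'$. Given $\omega$, split the rounds into dyadic intervals as in Lemma~\ref{lem:charge}. For each piece $I$, with batch $G$, add $v^G_i$ to $g_{ay,G,I}$ and subtract it from $g_{a'y,G,I}$. Call this translation $v(\omega)$.

Write $e_t(h)=e_{G_t(i)}(h,i)$; this function is determined before round $t$. Each round lies in exactly one piece. So replacing $(D,g)$ by $(D',g+v(\omega))$ changes $x^t_{ay}(h)$ by $-e_t(h)$, changes $x^t_{a'y}(h)$ by $e_t(h)$, and leaves the other entries alone. For fixed $\omega$ the translation preserves Lebesgue measure. It therefore suffices to prove that
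\begin{equation}\label{eq:loss}
\ln\frac{p(\omega,g)}{p'(\omega,g+v(\omega))}\le\frac\epsilon2\qquad\text{with probability at least $1-\delta$ under $p$.}
\end{equation}

The density of $g$ contributes $(2\langle g,v(\omega)\rangle+\|v(\omega)\|_2^2)/(2\sigma^2)$ to the left side. With probability at least $1-\delta/2$, all inner products of $v^G_i$ with a mask vector of $G$, over all batches $G\ni i$, have magnitude $O(\sigma\sqrt\ell)$. The translation involves at most $4\Lambda^3$ of them. This contribution is then $O(\ell^{7/2}/\sigma)\le\epsilon/4$.

Next consider round $t$. Let $\E_t$ denote expectation under $p$ given $g$ and the earlier rounds, and put $\theta=8\ln(2/\delta)/\epsilon\ge1$. The exponent in step 3(a) changes by some $\phi(h)$ with $|\phi(h)|\le2|e_t(h)|/(\sigma\Gamma)\le4/\sigma$, so $\theta|\phi|\le1/3$. The selection contributes $L_t=-\phi(h_t)+\ln\E_te^{\phi(h_t)}$. For $|x|\le1/3$ we have $e^x\le1+x+x^2$ and $e^{-x-3x^2}\le1-x-x^2$. Hence, with $\phi=\phi(h_t)$,
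\[
\E_t\,e^{\theta L_t-3\theta^2\phi^2}\le\big(1-\theta\E_t\phi-\theta^2\E_t\phi^2\big)\exp\big(\theta\E_t\phi+\theta\E_t\phi^2\big)\le1 .
\]
Let $V_t=e_t(h_t)^2/(\sigma\Gamma)^2$, so that $\phi^2\le4V_t$. Given also $h_t$, step 3(b) contributes a Gaussian $L'_t$ with mean $V_t$ and variance $2V_t$, and so $e^{\theta L'_t}$ has conditional mean at most $e^{2\theta^2V_t}$. Together,
\[\E_t\exp\big(\theta(L_t+L'_t)-14\theta^2V_t\big)\le1 .\]
Multiply over $t$ and apply Markov's inequality. Lemma~\ref{lem:charge} gives $\sum_tV_t=O(\ell^2/\sigma^2)$ for every transcript. So with probability at least $1-\delta/2$,
\[
\sum_t(L_t+L'_t)\le\frac{\ln(2/\delta)}\theta+O\Big(\frac{\theta\ell^2}{\sigma^2}\Big)\le\frac\epsilon4 .
\]
This proves \eqref{eq:loss}.

\medskip\noindent\textbf{Utility.}
Let $\hat r(h)$ be defined like $r(\cnt(h))$, but with the true cell sizes. Each mask is a sum of at most $\Lambda^3$ inner products. By Gaussian tail bounds and $\ln|\Hs(S)|=O(d\ell)$, with probability at least $1-\beta/2$ all these inner products have magnitude $O(\sigma\Gamma\sqrt{d\ell})$. Now apply tail bounds to the noise in steps 1 and 3(b), inequality \eqref{eq:denom}, and the accuracy of the exponential mechanism. With probability at least $1-\beta$, for all $t$ and $h$,
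\[
\|r(x^t(h))-\hat r(h)\|_\infty\le\alpha,\qquad\|r(\tilde x^t)-\hat r(h_t)\|_\infty\le\alpha,
\]
and $h_t$ minimizes the bracket in step 3(a) up to $\alpha\|\lambda_t\|_1$.

Averaging over an optimal fair classifier shows that the minimum of that bracket is at most $\OPT+\alpha\|\lambda_t\|_1$. Consequently,
\begin{equation}\label{eq:star}
\err(h_t)+\lambda_t^\top b_t\le\OPT,\qquad\|b_t-\hat r(h_t)\|_\infty\le5\alpha,\qquad\|b_t\|_\infty\le7 .
\end{equation}
Take any $\lambda^\circ\in[0,m]^{4(k-1)}$, and an open cube of side $\upsilon$ inside this box whose closure contains $\lambda^\circ$. By Theorem~\ref{thm:vaidya}, some point $\lambda$ of the cube fails some cut. It is not a unit-vector cut, because $\lambda$ has positive coordinates. So $b_t^\top\lambda\le b_t^\top\lambda_t$ in some round $t$, and \eqref{eq:star} gives
\[\err(h_t)+b_t^\top\lambda^\circ\le\OPT+28k\upsilon=\OPT+1/m .\]
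By the minimax theorem, the value of the program in step 4 is $\max_{\lambda^\circ}\min_t(\err(h_t)+b_t^\top\lambda^\circ)\le\OPT+1/m$. Thus $\err(\widetilde Q)\le\OPT+1/m$, and every entry of $\sum_tw_tb_t$ is at most $2/m$. By \eqref{eq:star}, $\gap(\widetilde Q)\le\gamma+5\alpha+2/m$, where $\alpha=O(\ell^8d\Gamma/(n\epsilon))$. \qed

\section{Appendix for Lower Bounds}\label{app:lower}

\subsection{Reconstruction and the Hard Data Sets}

\begin{lemma}[Limits of Reconstruction]\label{lem:rec}
Let $z$ be uniform on $\{\pm1\}^M$, and consider a randomized algorithm with input $z$.
\begin{enumerate}
\item Suppose it is $(\epsilon',\delta')$-DP with respect to flipping one bit, and outputs a guess for $z$ with $F$ wrong bits. Then $(1-f/M)\,\Ps[F\le f]\le e^{\epsilon'}(f+1)/M+\delta'$ for all $f\ge0$.
\item Suppose flipping one bit moves its output law by at most $\tau$ in total variation, and it outputs $\eta\in\R^M$ with $\|\eta\|_2\le1$. Then $\E\langle z,\eta\rangle^2\le1+M\sqrt\tau$.
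\end{enumerate}
\end{lemma}
\begin{proof}
Flipping $z_i$ shows that
\[\Ps[F\le f,\text{ bit $i$ is right}]\le e^{\epsilon'}\,\Ps[F\le f+1,\text{ bit $i$ is wrong}]+\delta'.\]
Averaging over $i$ proves the first claim.

For the second, let $\mu_i=\E[z_i\mid\eta,z_{-i}]$. Then $\E|\mu_i|$ is the average total variation distance between the output laws for $z_i=1$ and $z_i=-1$. So $\E\mu_i^2\le\tau$. Put $T_i=\eta_i\sum_{j\ne i}z_j\eta_j$, which satisfies $\sum_iT_i^2\le M$. By Cauchy--Schwarz,
$\E\langle z,\eta\rangle^2=\E\|\eta\|_2^2+\sum_i\E[\mu_iT_i]\le1+\sqrt{M\tau}\sqrt M$.
\end{proof}

Both lower bounds use the following data sets. Fix distinct points $x_i^+,x_i^-$ for $0\le i\le M$. For a classifier $Q$, write $\eta_i=Q(x_i^+)-Q(x_i^-)$ and $\eta=(\eta_1,\dots,\eta_M)$. Write $Q(B)$ for the average of $Q$ over a multiset $B$.

Given multisets $B_0,\dots,B_{k-1}$, each element $x$ of $B_a$ contributes four individuals to group $a$, with feature--label pairs $(x,0)$, $(x,1)$, $(x_0^+,1)$ and $(x_0^-,0)$. Then $n_{ay}=2|B_a|$, and
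\begin{equation}\label{eq:gadget}
\err(Q)=\frac12-\frac{\eta_0}4,\qquad\gap(Q)=\frac12\max_a|Q(B_a)-Q(B_0)| .
\end{equation}

Let $N=n/2$ and $R=m/(2n)-k+1\ge1$. Take integers $b\ge1$, $0\le K\le M$ and $0\le E\le N/4$, with $Mb\le N/8$. The base multiset $B$ has $b$ copies of each $x_i^\pm$ with $i\ge1$, and $N/2-Mb$ copies of each of $x_0^\pm$. For $z\in\{\pm1\}^M$:
\begin{itemize}
\item $B_1$ is obtained from $B$ by replacing $E+Kb$ copies of $x_0^-$ with $x_0^+$ and, for each $i\ge1$, replacing $b$ copies of $x_i^{z_i}$ with $x_i^{-z_i}$.
\item $B_0$ is obtained from $R$ copies of $B$ by replacing $Kb$ copies of $x_0^+$ with $x_0^-$ and, for each $i\ge1$, replacing $b$ copies of $x_i^{-z_i}$ with $x_i^{z_i}$.
\item Every other $B_a$ has size $N$ and does not depend on $z$. It equals $B$ unless stated otherwise.
\end{itemize}
The resulting data set $D_z$ has $m$ examples and smallest cell size $n$. With $Z=K\eta_0-\langle z,\eta\rangle$,
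\begin{equation}\label{eq:means}
Q(B_1)=Q(B)+\frac{E\eta_0+bZ}N,\qquad Q(B_0)=Q(B)-\frac{bZ}{RN}.
\end{equation}
Flipping $z_i$ exchanges $2b$ copies of $x_i^+$ for $2b$ copies of $x_i^-$ between $B_0$ and $B_1$. So all the $D_z$ share the same features and labels, and one flip changes $8b$ protected attributes.

\subsection{Proof of Theorem~\ref{thm:lower}}

We first choose a $t$-shattered set $P$ of size $j\le s'$ with $jt\ge\Phi(s')/2$. If $d\ge k$, take $t=1/2$ and $j=\lceil s'/2\rceil\le d$ points shattered by $\Hs$. If $d<k$, use the definition of $\Phi$, and note that $j\le2k$. In both cases $j\ge\Phi(s')\ge C$.

By closure under complementation, $Q'_\chi=(Q_\chi+1-Q_{-\chi})/2$ lies in $\Delta(\Hs)$. It satisfies $\chi(x)(Q'_\chi(x)-\frac12)\ge t$ on $P$. So the support function of the polytope $\Delta(\Hs)|_P-\frac12$ is at least $t\|\cdot\|_1$, and $\Delta(\Hs)|_P$ contains the cube $[\frac12-t,\frac12+t]^P$.

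Set $M=K=\lfloor j/64\rfloor$, $b=\lceil1/\epsilon\rceil$, $E=N/4$ and $\gamma=t/4$, and choose the points $x_i^\pm$ in $P$. Since $j\le2n\epsilon$ and $b\le2/\epsilon$, we have $Mb\le N/8$. If $d<k$, then $2M+2\le k$, and we give each point $x_i^\pm$ with $i\ge1$ its own group. The multiset of that group has $N/2$ copies of the point and $N/4$ copies of each of $x_0^\pm$.

Some $Q^z\in\Delta(\Hs)$ has $Q^z(x_0^\pm)=\frac12\pm t$ and $Q^z(x_i^\pm)=\frac12\pm z_it$. For this classifier $Z=0$, $Q^z(B_0)=\frac12$, and $|Q^z(B_a)-\frac12|\le t/2$ for all $a$. So $Q^z$ is $\gamma$-fair on $D_z$, and $\OPT\le\frac12-\frac t2$.

Suppose that $Q$ has $\err(Q)\le\OPT+\alpha$ and $\gap(Q)\le\gamma+\alpha$ on $D_z$. By \eqref{eq:gadget}, $\eta_0\ge2t-4\alpha$. By \eqref{eq:means},
\[\frac{\eta_0}4+\Big(1+\frac1R\Big)\frac{bZ}N\le\frac t2+2\alpha,\qquad\text{so}\qquad Z\le\frac{3\alpha N}b .\]
Moreover $|\eta_i|\le2t+8\alpha$ for $i\ge1$. This is automatic if $t=1/2$. Otherwise, the averages over the groups of $x_i^+$ and $x_i^-$ differ by $\eta_i/2$, and each is within $t/2+2\alpha$ of $Q(B_0)$.

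Each quantity $\eta_0-z_i\eta_i+12\alpha$ is therefore nonnegative, and it is at least $2t$ when $z_i\eta_i\le0$. So the number $F$ of errors in the guess $\operatorname{sign}(\eta)$ satisfies
\[
2tF\le Z+12\alpha M\le\frac{9\alpha N}{2b}\le\frac94\,c\,\Phi(s')\le576\,c\,tM,
\]
where we used $N/b\le n\epsilon/2$ and $\Phi(s')\le2jt\le256Mt$. Thus $F\le288cM$.

As a function of $z$, the algorithm is $(16,16e^{16}c)$-DP, because $8b\epsilon\le16$ and $\delta\le c\epsilon$. By Lemma~\ref{lem:rec}(1), $\Ps[F\le288cM]\le1/10$ when $c$ is small enough and $C$, hence $M$, is large enough. So the algorithm succeeds with probability at most $1/10$ on some $D_z$. \qed

\subsection{Proof of Theorem~\ref{thm:worst}}

Let $d'=\lfloor d/2\rfloor$, and let $\kappa$ be the largest power of two not exceeding $\min\{k-1,n\epsilon/d\}$. Let $W$ be a $\kappa\times\kappa$ Hadamard matrix whose first column is all ones. Take $M=\kappa d'$, and index the $M$ pairs of points by $(l,i)\in[d']\times[\kappa]$. Add points $o_2,\dots,o_\kappa$. For $j\in[\kappa]$ and $\chi\in\{\pm1\}^{d'}$, the classifier $h_{j,\chi}$ is given by
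\[
x_0^+\mapsto1,\qquad x_0^-\mapsto0,\qquad x_{li}^\pm\mapsto\frac{1\pm\chi_lW_{ji}}2,\qquad o_i\mapsto\frac{1+W_{ji}}2 .
\]
The class has at most $\kappa2^{d'}\le2^d$ members, so its VC dimension is at most $d$.

Set $E=0$, $b=\lfloor c/\epsilon\rfloor$ and $K=\lfloor d'\sqrt\kappa/4\rfloor\ge d'\sqrt\kappa/5$. Then $Mb\le cn/2\le N/8$. For $2\le i\le\kappa$, let $B_i$ consist of $N$ copies of $o_i$. For $Q\in\Delta(\Hs)$, let $\pi_j$ be its total weight on classifiers with index $j$. Then $\eta_0=1$, $Q(B)=\frac12$, and $Q(B_i)=\frac12(1+(W^\top\pi)_i)$ for $2\le i\le\kappa$.

\emph{Feasibility.} Write $z_l=(z_{li})_{i\le\kappa}$. Take $\pi$ uniform, and with index $j$ use the signs $\chi_l=\operatorname{sign}((Wz_l)_j)$. This gives $\langle z,\eta\rangle=\sum_l\|Wz_l\|_1/\kappa$. For uniform $z$, the $d'$ summands are independent and lie in $[0,\sqrt\kappa]$. Their means are at least $\sqrt{\kappa/3}$ by Khintchine's inequality. By Hoeffding's inequality, the sum is at least $K$ with probability at least $1-e^{-d'/5}\ge1/2$. For such $z$, mixing in the classifiers with opposite signs makes $\langle z,\eta\rangle=K$ while keeping $\pi$ uniform. Every group average is then $\frac12$, so $D_z$ admits a $0$-fair classifier.

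\emph{Reconstruction.} Put $\alpha=Kb/(4N)$, and suppose $\gap(Q)\le\alpha$ on $D_z$. By \eqref{eq:gadget} and \eqref{eq:means}, $b|Z|/N\le2\alpha$. Hence $\langle z,\eta\rangle\ge K/2$ and $|Q(B_0)-\frac12|\le2\alpha$. For $i\ge2$ it follows that
\[|(W^\top\pi)_i|\le8\alpha\le\frac{Mb}{2N\sqrt\kappa}\le\frac1{\sqrt\kappa}.\]
Since $(W^\top\pi)_1=1$, we get $\kappa\|\pi\|_2^2=\|W^\top\pi\|_2^2\le2$. Each block $(\eta_{li})_i$ equals $W^\top\pi'$ for some $\pi'$ with $|\pi'_j|\le\pi_j$. So $\|\eta\|_2^2\le2d'$, and
\[\big\langle z,\eta/\|\eta\|_2\big\rangle^2\ge\frac{K^2}{8d'}\ge\frac M{200}.\]

One flip of $z$ moves the output law by at most $8b(e^\epsilon-1+\delta)\le24c$ in total variation. Apply Lemma~\ref{lem:rec}(2) to the normalized $\eta$ (taken to be zero if $\eta=0$), and then Markov's inequality. For uniform $z$,
\[\Ps[\gap(Q)\le\alpha]\le200\big(1/M+\sqrt{24c}\big)\le1/20 .\]
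At least half of the $z$ are feasible, so this probability is at most $1/10$ for some feasible $z$. Finally, $\alpha=\Omega(d\sqrt\kappa/(n\epsilon))$ and $\kappa\ge\frac14\min\{k,n\epsilon/d\}$, which gives the stated bound. \qed

\end{document}
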